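# Heterogeneous Adaptive ADMM for Distributed Composite Optimization: Diameter Rates over Unreliable Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much purely local step sizes can speed up distributed composite optimization. The rates of gossip and ADMM methods are governed by a spectral gap, which can be polynomially small in the number $n$ of agents even at diameter three. We show that one local rule removes the spectral gap: each link keeps its penalty above a fixed multiple of the norm of its multiplier. The resulting Heterogeneous Adaptive ADMM (HA-ADMM) has a single loop. It uses no identifiers, randomness or global network parameters, and an adversary may switch links on and off. Give each link a length equal to its longest wait between activations, and let $D$ be the resulting diameter. For convex problems with private regularizers and bounded domains, the objective error and the disagreement after $K$ rounds are $\tilde{\mathcal O}(D/K)$. Among span algorithms, this is optimal up to a logarithm on every graph and for every choice of link lengths. With restarts and recursive momentum, the method finds an $\epsilon$-stationary point of a stochastic nonconvex problem in $\tilde{\mathcal O}(D\epsilon^{-1})$ rounds for a common regularizer, and in $\tilde{\mathcal O}(D\epsilon^{-1.5})$ rounds for private Lipschitz regularizers. Each agent draws $\mathcal O(\epsilon^{-1.5}/n+\epsilon^{-1})$ samples. Finally, every linear local scheme, including those with degree-based step sizes, needs $\Omega(n)$ rounds to average on graphs of diameter three, where our method needs $\mathcal O(\log n)$.

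## I. Introduction

In distributed learning and control, agents hold private data and must reach a common decision by talking to their neighbors. The running time then depends on the network as much as on the objective. Real networks have hubs, bottlenecks and links that are slow or fail, and usually no agent knows where these are.

We consider the problem

$$
\min_{x\in\mathbb R^p}\ \phi(x)\triangleq\frac1n\sum_{i=1}^n\phi_i(x),\qquad \phi_i=f_i+h_i, \tag{1}
$$

where agent $i$ holds a smooth loss $f_i$ and a proper closed convex regularizer $h_i$.

Most methods for (1) mix information with weights chosen in advance, either by gossip [2] or by ADMM [3], [4]. Their rates depend on the condition number $\chi$ of a graph Laplacian. Acceleration gives a factor $\sqrt\chi$ [5], or a factor $n$ if only the network size is known [6]. Rates for stochastic nonconvex composite problems are also spectral [7], [8]. On time-varying graphs the factor is $\chi$ [9], and $\tilde{\mathcal O}(\sqrt\chi)$ if a connected subgraph never fails [10]. Heterogeneous delays lead to the spectral gap of a delay-weighted Laplacian [11]. These quantities can far exceed the time that information needs to travel. Two cliques joined by an edge have diameter three, but $\chi=\Omega(n)$ for every choice of edge weights.

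Diameter bounds have so far required more machinery. Aggregation along a spanning tree achieves them [5], [12], as does reweighting a breadth-first tree [13]. However, the tree must be built, and one failed link breaks it. On a fixed graph without identifiers, neighborhoods of depth $\tilde{\mathcal O}(D)$ reveal all that the agents can learn [14], but exchanging them takes large messages. For an unknown reliable subgraph of diameter $D$, the best result we know computes sums in $\tilde{\mathcal O}(D^3)$ rounds using identifiers [15].

Zhang, Xiong, Xu, You and Shi [1] proposed a simpler route. In their HSM-ADMM, each agent scales its step size by its own degree, so that hubs and bottlenecks should no longer slow the network down. This raises the question studied here: *can local step sizes make ADMM as fast as the diameter allows?*

We show that degrees do not contain enough information for this, but the multipliers do. A link that has to carry a large multiplier is a bottleneck, and its endpoints can safely raise its penalty. Table I compares the result with earlier work.

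**TABLE I.** Network factor in the number of rounds

| Method | Factor | Links | Network input |
|---|---|---|---|
| Accelerated gossip [5] | $\sqrt\chi$ | fixed | spectral bounds |
| Accelerated Metropolis [6] | $n$ | fixed | bound on $n$ |
| Tree aggregation [5], [12] | $D$ | tree must survive | spanning tree |
| Time-varying gossip [9] | $\chi$ | connected in each round | spectral bounds |
| Gossip with a skeleton [10] | $\tilde{\mathcal O}(\sqrt\chi)$ | unknown reliable subgraph | spectral bounds |
| Summation [15] | $\tilde{\mathcal O}(D^3)$ | unknown reliable subgraph | identifiers |
| **Algorithm 1** (convex) | $\tilde{\mathcal O}(D)$ | arbitrary unknown gaps | none |
| **Algorithm 2** (nonconvex) | $\tilde{\mathcal O}(D)$ | arbitrary unknown gaps | $n$, bound on $D$ |

Several ingredients have precedents. Adaptive penalties go back to [16], and versions that adapt per link, per agent or per constraint appear in [17]–[19]. To our knowledge, none of them yields a diameter bound. The closest idea is Sherman's area-convex method for $\ell_\infty$ regression [20], [21], in which the dual variables weight the primal metric. That method normalizes its weights globally and assumes a fixed matrix. The fact that link weights of small total size can overcome all bottlenecks is shown in [13]. Running maxima serve as scale estimates in [22], and dual blocks are updated at different prescribed rates in [23].

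Our contributions are the following.

1. **Diameter rate from a local rule.** A single-loop ADMM converges at rate $\tilde{\mathcal O}(D/K)$ on convex problems, under any schedule of link activations (Theorem 1). A slow or failed link matters only when it cannot be bypassed.
2. **Stochastic nonconvex problems.** Restarts give linearly convergent averaging (Theorem 2). They also give a nonconvex method with the same network factor and the optimal leading sample complexity (Theorem 3).
3. **Optimality on every network.** Theorem 1 is tight up to a logarithm for span algorithms, on each graph and for all link lengths (Theorem 4).
4. **An exponential separation.** No linear local scheme attains such rates, even on fixed graphs (Theorem 5).

Section II sets up the model and Section III develops the algorithms. Section IV states their guarantees, Section V gives the lower bounds, and Section VI concludes. Proofs are in the Appendix.

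**Notations.** The norm is Euclidean and $\mathbb B(c,r)$ is a closed ball. The indicator function of a set $X$ is $\iota_X$. A bar denotes an average over agents, and $f=\frac1n\sum_if_i$, $h=\frac1n\sum_ih_i$. We write $\mathrm{prox}^c_h(x)=\arg\min_u\{h(u)+\frac1{2c}\|u-x\|^2\}$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

## II. Preliminaries and Problem Formulation

### A. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected simple graph with $n\ge2$ agents. Agent $i$ knows its degree $d_i$ and can tell its own links apart. In round $k=0,1,\dots$, only a subset $\mathcal E^k\subseteq\mathcal E$ is available. The endpoints of an available link exchange messages, which we call a *contact*. An adversary may choose $\mathcal E^k$ after seeing the whole past.

A number $\ell_e\in\{1,2,\dots,\infty\}$ is a *gap bound* for link $e$ if $e$ is available at least once in every $\ell_e$ consecutive rounds of the execution. Let $\mathrm{dist}(i,j)$ be the shortest-path distance for the lengths $\ell_e$, and let $D=\max_{i,j}\mathrm{dist}(i,j)$. The gap bounds are used only in the analysis. The model includes the following cases.

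- On a fixed graph, $\ell_e=1$ and $D$ is the usual diameter.
- If an unknown connected spanning subgraph never fails, $D$ can be taken as its diameter, whatever the other links do.
- If link $e$ is available with probability $p_e$ independently over $K$ rounds, then $\ell_e=\lceil p_e^{-1}\ln(K|\mathcal E|/\kappa)\rceil$ are gap bounds with probability at least $1-\kappa$.

### B. Problem Formulation

Give each agent a copy $x_i$ and each link a copy $z_e$ of the decision variable. Problem (1) becomes

$$
\min\ \sum_i\phi_i(x_i)\quad\text{s.t.}\quad x_i=z_e=x_j\ \text{ for all }e=\{i,j\}\in\mathcal E. \tag{2}
$$

### C. Assumptions

The first assumption is in force throughout.

**Assumption 1 (Network).** $D<\infty$.

The convex results use the next two.

**Assumption 2 (Convexity).** Each $f_i$ is convex with an $L_i$-Lipschitz gradient, where $L_i>0$. All sets $\mathrm{dom}\,h_i$ lie in one convex set $X$ of diameter at most $R$.

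**Assumption 3 (Regularity).** Problem (1) has a minimizer $x^\star$ with finite value $\phi^\star$. For some $\zeta\ge0$ and all $x_1,\dots,x_n$,

$$
\frac1n\sum_i\phi_i(x_i)\ge\phi^\star-\zeta\max_{i,j}\|x_i-x_j\|.
$$

If there are $s_i\in\partial\phi_i(x^\star)$ with $\sum_is_i=0$, Assumption 3 holds with $\zeta=\frac1n\sum_i\|s_i\|$. The agents need not know $\zeta$.

The nonconvex result replaces Assumptions 2 and 3 by the following.

**Assumption 4 (Stochastic oracle).** Samples $\xi$ are independent across agents and draws. The gradient $\nabla f_i(x,\xi)$ is unbiased with variance at most $\sigma^2$, and

$$
\mathbb E\|\nabla f_i(x,\xi)-\nabla f_i(y,\xi)\|^2\le L^2\|x-y\|^2.
$$

The common initial point $\theta^0$ satisfies $\phi(\theta^0)-\inf\phi\le\Delta$.

**Assumption 5 (Regularizers).** One of two cases holds.

- (a) All $h_i$ equal $h$. We then set $G=0$.
- (b) Each $h_i$ is $G_i$-Lipschitz on $\mathbb R^p$. We then set $G=\frac1n\sum_iG_i$.

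No bound on the dissimilarity of the local gradients is assumed.

## III. Algorithm Development

### A. Augmented Lagrangian Function

Each link $e=\{i,j\}$ has its own penalty $\rho_e$ and a multiplier $\lambda_{ij}=-\lambda_{ji}$. Its contribution to the augmented Lagrangian of (2) is

$$
\langle\lambda_{ij},x_i-x_j\rangle+\rho_e\|x_i-z_e\|^2+\rho_e\|x_j-z_e\|^2.
$$

The link also has an integer timeout $T_e$. Both endpoints store these link variables and change them only at contacts.

A link is *live* in round $k$ if its latest contact took place in a round $k'$ with $0\le k-k'<T_e$. Both endpoints know whether this holds. Let $\mathcal N_i^k$ be the set of neighbors joined to $i$ by live links.

### B. Primal-Dual Updates

*Update of $x$.* Agent $i$ linearizes $f_i$, adds $\frac{L_i}2\|x-x_i^k\|^2$, and keeps only the terms of live links. With $e=\{i,j\}$, minimization gives

$$
x_i^{k+1}=\mathrm{prox}_{h_i}^{1/\eta_i^k}\Big(x_i^k-\frac1{\eta_i^k}\Big[\nabla f_i(x_i^k)+\sum_{j\in\mathcal N_i^k}\big(\lambda_{ij}+2\rho_e(x_i^k-z_e)\big)\Big]\Big), \tag{3}
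$$

where $\eta_i^k=L_i+2\sum_{j\in\mathcal N_i^k}\rho_e$. This is the degree scaling of [1], with a weighted degree in place of the degree.

*Update of $z$ and $\lambda$.* Let $S_{ij}$ be the sum of $x_i^{k+1}-z_e$ over the live rounds since the previous contact. At a contact, the endpoints exchange these sums and set

$$
z_e\leftarrow z_e+\frac{S_{ij}+S_{ji}}{2T_e},\qquad
\lambda_{ij}\leftarrow\lambda_{ij}+\frac{\rho_e}{T_e}(S_{ij}-S_{ji}). \tag{4}
$$

*Update of $\rho$.* They then apply the main rule,

$$
\rho_e\leftarrow\max\Big\{\rho_e,\ \frac{\|\lambda_{ij}\|}{3R}\Big\}. \tag{5}
$$

*Update of $T$.* Let $w$ be the number of rounds since the previous contact. If $w>T_e$, they finally set

$$
(\lambda_{ij},\rho_e,T_e)\leftarrow\Big(\frac{T_e}{2w}\lambda_{ij},\ \frac{T_e}{2w}\rho_e,\ 2w\Big). \tag{6}
$$

> **Algorithm 1: HA-ADMM, as run by agent $i$**
>
> **Input:** common constants $R,\rho_0>0$ and a point $x_i^0\in\mathrm{dom}\,h_i$.
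>
> **For** $k=0,1,\dots$:
>
> 1. For each available link $e=\{i,j\}$:
>    - At its first contact, exchange iterates and degrees. Set $z_e=\frac12(x_i^k+x_j^k)$, $\lambda_{ij}=0$, $\rho_e=\rho_0(1/d_i+1/d_j)$ and $T_e=1$.
>    - At a later contact, exchange $S_{ij}$ and $S_{ji}$, and apply (4), (5), (6) in order.
>    - In both cases, reset $S_{ij}=0$.
> 2. Compute $x_i^{k+1}$ by (3).
> 3. For each $j\in\mathcal N_i^k$, add $x_i^{k+1}-z_e$ to $S_{ij}$.

After any number $K$ of rounds, the outputs are

$$
\hat x_i=\frac1K\sum_{k=1}^Kx_i^k,\qquad q_i=\frac1K\sum_{k=0}^{K-1}\sum_{j\in\mathcal N_i^k}\lambda_{ij}^k,
$$

where $\lambda_{ij}^k$ is the multiplier used in (3) in round $k$. By antisymmetry, $\sum_iq_i=0$.

On a fixed graph, $T_e$ stays equal to $1$ and each agent only has to broadcast $x_i^k$. Algorithm 1 is then the usual linearized decentralized ADMM [4], with a proximal step and the one extra line (5).

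### C. Restarts

Let $g_i:\mathbb R^p\to\mathbb R$ be convex and $\gamma_i$-Lipschitz, and let $\gamma=\frac1n\sum_i\gamma_i$. Agent $i$ holds a vector $b_i$ and an estimate $c_i$ of

$$
c^\star=\mathrm{prox}^1_{\bar g}(\bar b).
$$

When all $g_i$ vanish, this is average consensus. We call $(\mathbf b,\mathbf c)$ *$r$-accurate* if

$$
\max_i\|c_i-c^\star\|\le r\qquad\text{and}\qquad\frac1n\sum_i\|b_i-c^\star\|\le r+\gamma. \tag{7}
$$

Fix an integer $\tau\ge1$. A *stage of radius $r>0$* runs Algorithm 1 afresh for $K=\lceil\tau(1+\gamma/r)\rceil$ rounds. Its local functions are $\frac12\|x-b_i\|^2$ and $g_i+\iota_{\mathbb B(c_i,2r)}$, and its parameters are

$$
L_i=1,\qquad x_i^0=c_i,\qquad R=6r,\qquad\rho_0=10^{-4}K.
$$

The stage ends by setting $c_i\leftarrow\hat x_i$ and $b_i\leftarrow b_i-q_i$. This leaves $\bar b$ and $c^\star$ unchanged. The local proximal step is a projection if $g_i=0$. Otherwise it reduces to a scalar search for the multiplier of the ball.

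### D. Stochastic Recursive Momentum

For nonconvex losses we combine stages with the STORM estimator [24], which is also used in [1], [8]. Let $\alpha$ be the outer step size. Take $g_i=0$ in case (a) of Assumption 5 and $g_i=\alpha h_i$ in case (b). In both cases $\gamma=\alpha G$.

> **Algorithm 2: Restarted HA-ADMM with momentum, as run by agent $i$**
>
> **Initialize:** $\theta_i^0=y_i^{-1}=b_i=c_i=\theta^0$ and $r=\gamma$. Let $v_i^0$ be the mean of $m_0$ stochastic gradients at $\theta^0$.
>
> **For** $t=0,\dots,N-1$:
>
> 1. Set $y_i^t=\theta_i^t-\alpha v_i^t$ and $b_i\leftarrow b_i+y_i^t-y_i^{t-1}$.
> 2. Obtain $\nu_t=\max_j\|y_j^t-y_j^{t-1}\|$ by forwarding the largest value seen for $\tau$ rounds. Set $r\leftarrow r+2\nu_t$.
> 3. While $r>\delta$, run a stage of radius $r$ and then halve $r$.
> 4. Set $\theta_i^{t+1}=\mathrm{prox}_h^\alpha(c_i)$ in case (a), and $\theta_i^{t+1}=c_i$ in case (b).
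> 5. Draw $m$ fresh samples, with mean gradient $\hat\nabla f_i$. Set $v_i^{t+1}=\hat\nabla f_i(\theta_i^{t+1})+(1-a)\big(v_i^t-\hat\nabla f_i(\theta_i^t)\big)$.

## IV. Convergence Analysis

### A. Optimality Condition and Stationarity

For convex problems we bound the objective error and the disagreement. For nonconvex problems we use the proximal gradient mapping of the global objective,

$$
\mathcal P(x)=\frac1\alpha\Big(x-\mathrm{prox}_h^\alpha\big(x-\alpha\nabla f(x)\big)\Big).
$$

**Definition 1.** A random tuple $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$ is *$\epsilon$-stationary* if $\mathbb E\,\mathcal S(\boldsymbol\theta)\le\epsilon$, where

$$
\mathcal S(\boldsymbol\theta)=\max_i\|\mathcal P(\theta_i)\|^2+L^2\max_{i,j}\|\theta_i-\theta_j\|^2.
$$

This measure controls every agent and every pair of agents.

**Remark 1.** We use no convergence result from [1]. In the notation of that paper, its Lemma 1 applies the inequality $\|u\|\le\|A^{\mathrm T}u\|$ to a multiple of $A\mathbf x+B\mathbf y$. The inequality is valid on the range of $A$, but this vector lies in that range only if all $y_i$ agree. Our analysis follows a different route.

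### B. Key Lemma

Fix $K\ge1$. For the analysis, add a fictitious contact on every link in round $K$. It changes neither $\hat x_i$ nor $q_i$.

Call $T_e\rho_e$ the *mass* of link $e$. Rule (5) can only increase the mass, and (6) preserves it. Let $\mu_e^0=\rho_0(1/d_i+1/d_j)$ be the initial mass and $\mu_e$ the final mass. Since $\sum_e\mu_e^0=n\rho_0$,

$$
W\triangleq\frac1{n\rho_0}\sum_e\mu_e\ \ge\ 1.
$$

The first lemma shows that persistent disagreement forces the mass to grow exponentially.

**Lemma 1.** Under Assumption 2, all agents $i,j$ satisfy

$$
\|\hat x_i-\hat x_j\|\le\frac{8R\,\mathrm{dist}(i,j)}K\,\ln(8n^2W). \tag{8}
$$

*Proof:* See Appendix A.

### C. Lyapunov Function and Descent Property

Fix points $u_i\in\mathrm{dom}\,h_i$, which need not be equal. For $e=\{i,j\}$, define

$$
\Phi_e=T_e\left[\frac{\|\lambda_{ij}-\rho_e(u_i-u_j)\|^2}{2\rho_e}+2\rho_e\Big\|z_e-\frac{u_i+u_j}2\Big\|^2+\rho_eR^2\right]. \tag{9}
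$$

Changing a penalty can increase the Lyapunov function of ADMM. The key observation is that rule (5) never increases $\Phi_e$. Since $\Phi_e$ is at least $R^2$ times the mass, a single inequality controls both the objective and $W$.

**Lemma 2.** Under Assumption 2, for all $u_i\in\mathrm{dom}\,h_i$,

$$
\frac1n\sum_i\big[\phi_i(\hat x_i)-\phi_i(u_i)-\langle q_i,u_i\rangle\big]+\frac{\rho_0R^2W}K\le\frac{(\bar L+6\rho_0)R^2}{2K}. \tag{10}
$$

*Proof:* See Appendix B.

Using unequal points $u_i$ in (10) shows that a stage also evens out the vectors $b_i$. Set $C_0=3\cdot10^5$. We have not optimized this constant.

**Lemma 3.** If $\tau\ge C_0D\ln n$, a stage of radius $r$ turns an $r$-accurate pair into an $(r/2)$-accurate pair.

*Proof:* See Appendix C.

### D. Global Convergence Rates

**Theorem 1 (Diameter rate).** Let Assumptions 1–3 hold, and put

$$
A=3+\frac{\bar L}{\rho_0}+\frac{8\zeta D}{\rho_0R},\qquad\Lambda=16\ln(8n^2A).
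$$

For every $\rho_0>0$, every $K\ge1$ and all agents $i,j$, Algorithm 1 satisfies

$$
\|\hat x_i-\hat x_j\|\le\frac{\Lambda R\,\mathrm{dist}(i,j)}K, \tag{11}
$$

$$
-\frac{\Lambda\zeta RD}K\le\frac1n\sum_i\phi_i(\hat x_i)-\phi^\star\le\frac{(\bar L+6\rho_0)R^2}{2K}. \tag{12}
$$

Suppose also that each $\phi_i$ has domain $X$ and is $G_i$-Lipschitz there, with $\frac1n\sum_iG_i\le G$. Then one may take $\zeta=G$, and every agent satisfies

$$
\phi(\hat x_i)-\phi^\star\le\frac{(\bar L+6\rho_0)R^2}{2K}+\frac{\Lambda GRD}K. \tag{13}
$$

*Proof:* See Appendix D.

**Remark 2 (Stragglers).** The bounds contain no spectral gap and no maximum degree. Only averages of the local constants appear, and the link delays enter only through shortest paths. The upper bound in (12) does not depend on the network at all.

**Theorem 2 (Averaging and proximal steps).** Let $\tau\ge C_0D\ln n$, let $r\ge\max_i\|b_i-\bar b\|+\gamma$, and let $0<\delta<r$. Start from $c_i=b_i$ and run stages of radii $r,r/2,\dots$ while the radius exceeds $\delta$. After at most

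$$
2\tau\Big(\Big\lceil\log_2\frac r\delta\Big\rceil+\frac{2\gamma}\delta\Big)
$$

rounds, every $c_i$ is within $\delta$ of $\mathrm{prox}^1_{\bar g}(\bar b)$. In particular, averaging takes $\mathcal O(D\log n\,\log(2r/\delta))$ rounds.

*Proof:* See Appendix E.

**Remark 3.** If $D$ and $n$ are unknown, repeat the procedure from the original data with $\tau=1,2,4,\dots$. After the same order of rounds, the latest completed output is always correct. With an unknown reliable subgraph, the dependence on $D$ is linear, compared with cubic in [15]. The two models differ in that [15] counts bits and detects termination, while we send real vectors and use no identifiers.

**Theorem 3 (Nonconvex rate).** Let Assumptions 1, 4 and 5 hold, and let $0<\epsilon\le L\Delta$. Choose integers $\tau\ge C_0D\ln n$ and $m\ge\max\{1,\sigma/(n\sqrt\epsilon)\}$. Set

$$
\alpha=\frac1{8L},\quad\delta=\alpha\sqrt\epsilon,\quad a=\frac1{nm},\quad m_0=\max\Big\{1,\Big\lceil\frac{\sigma^2}{n\epsilon}\Big\rceil\Big\},\quad N=\Big\lceil\frac{L\Delta}\epsilon\Big\rceil.
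$$

Then Algorithm 2 satisfies

$$
\frac1N\sum_{t=0}^{N-1}\mathbb E\,\mathcal S(\boldsymbol\theta^t)\le300\,\epsilon.
$$

With $H=\sum_i\|\nabla f_i(\theta^0)\|^2$, its expected number of rounds is at most an absolute constant times

$$
\tau\left[\frac{L\Delta}\epsilon\Big(\ln\Big(2+\frac nm\Big)+\frac G{\sqrt\epsilon}\Big)+\ln\Big(n+\frac H\epsilon\Big)\right]. \tag{14}
$$

For the smallest admissible $m$, the number of samples per agent is

$$
\mathcal O\Big(\frac{L\Delta\sigma}{n\epsilon^{1.5}}+\frac{\sigma^2}{n\epsilon}+\frac{L\Delta}\epsilon\Big). \tag{15}
$$

*Proof:* See Appendix F.

**Remark 4.** The leading term of (15) is the centralized lower bound of [25] divided by $n$. For a common regularizer, (14) matches up to logarithms the worst-case bound $\Omega(DL\Delta/\epsilon)$ for zero-respecting methods on fixed graphs [26]. We do not prove that the term containing $G$ is optimal.

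## V. Worst-Case Examples

We test the upper bounds against two explicit families of instances.

In a *span algorithm*, each agent starts with the zero vector. It may form linear combinations of the vectors it holds, and apply $\nabla f_i$ or $\mathrm{prox}^c_{h_i}$ to them, any finite number of times per round. It may send any of its vectors over available links, and a vector crosses at most one link per round. Its output is one of its vectors. The agents may know the graph and the entire schedule. Algorithm 1, started at zero, belongs to this class.

**Theorem 4 (Optimality on every network).** Fix any graph and any lengths $(\ell_e)$ with $D<\infty$. There is a schedule with these gap bounds that has the following property. For all $G,R>0$ and $K\ge D$, there is an instance satisfying the hypotheses of (13), with $f_i=0$, on which every output $x$ of a $K$-round span algorithm obeys

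$$
\phi(x)-\phi^\star\ge\frac{GRD}{18K}.
$$

*Proof:* See Appendix G.

For $f_i=0$ and $L_i=\rho_0=G/R$, the bound (13) is $\mathcal O(GRD\ln(nD)/K)$. Knowing the graph and the schedule can therefore gain at most a logarithm in the worst case.

The second family concerns fixed graphs with scalar data $b_i$. In a *linear local scheme*, agent $i$ has a state of any finite dimension, with

$$
w_i^0=b_i\,p_i,\qquad w_i^{k+1}=M_i^kw_i^k+\sum_{j:\{i,j\}\in\mathcal E}M_{ij}^kw_j^k,
$$

and it outputs $\langle o_i^K,w_i^K\rangle$. The coefficients may depend on the round, on $n$, $|\mathcal E|$ and the diameter, and on the agent's *view*. The view is the tree of all walks from the agent, labeled by the local link numbers. It contains everything that the agent can learn about the graph deterministically without identifiers [14], [28].

On the problem $f_i(x)=\frac12(x-b_i)^2$, $h_i=0$, this class contains Metropolis gossip with any preset momentum, gradient tracking and ADMM with degree-based weights, and HSM-ADMM [1] started at zero.

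**Theorem 5 (Linear local schemes are slow).** Let $n\ge6$ be even. Suppose that after $K$ rounds a linear local scheme has all outputs within $1/3$ of $\bar b$, for all $\mathbf b\in\{-1,1\}^n$ and on all regular graphs with $n$ vertices and diameter three. Then $K\ge(n-4)/7$.

*Proof:* See Appendix H.

By Theorem 2, restarted HA-ADMM solves the same task in $\mathcal O(\log n)$ rounds.

## VI. Conclusions

Local step sizes can replace the spectral gap by the diameter when they respond to the multipliers. Rule (5) achieves this in a single loop and under arbitrary link schedules, and the resulting convex rate is optimal up to a logarithm for span algorithms on every network.

The nonconvex method is less simple. It uses restarts, mini-batches, the value of $n$ and a bound on $D$, and it requires private regularizers to be Lipschitz. Removing these requirements is left open. The constant in our restart analysis is large, and we have not tested the methods numerically.

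## Appendix

A *window* of a link consists of the rounds from one contact up to, but not including, the next. A window of length $w$ has $\min\{w,T_e\}$ live rounds, and the link variables are constant during it. By (4), each new $z_e$ is a convex combination of the old one and of iterates. Hence all $x_i^k$ and $z_e$ lie in $X$.

### A. Proof of Lemma 1

Fix $e=\{i,j\}$ with $\ell=\ell_e<\infty$, and put $x_-^k=x_i^{k+1}-x_j^{k+1}$. Then $\|x_-^k\|\le R$, and we must bound $\|\sum_{k<K}x_-^k\|$. Every window has length at most $\ell$. The timeout is therefore nondecreasing and at most $2\ell$.

*Rounds that are not live.* At most $\ell$ rounds precede the first contact. Any other round that is not live lies in a window with $w>T_e$. By (6), each such window is more than twice as long as the previous one, so their total length is at most $2\ell$. These rounds contribute at most $3R\ell$.

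*Live rounds.* Number the windows $s=0,\dots,J-1$. In window $s$, let $T_s$ be the timeout, $\mu^s$ the mass, and $y_s=\lambda_{ij}/\rho_e$. The index $J$ refers to the final values. We have $y_0=0$. Moreover $\|y_s\|\le3R$ by (5), because (6) does not change this ratio.

Let $\Sigma_s$ be the sum of $x_-^k$ over the live rounds of window $s$. Update (4) turns $y_s$ into

$$
\tilde y_s=y_s+\Sigma_s/T_s,\qquad\|\tilde y_s\|\le4R.
$$

Rule (5) then gives $y_{s+1}=(\mu^s/\mu^{s+1})\tilde y_s$. Since $1-1/u\le\ln u$,

$$
\|\tilde y_s-y_{s+1}\|\le4R\ln(\mu^{s+1}/\mu^s).
$$

Write $\Sigma_s=T_s(y_{s+1}-y_s)+T_s(\tilde y_s-y_{s+1})$. If $J\ge1$, summation by parts yields

$$
\Big\|\sum_sT_s(y_{s+1}-y_s)\Big\|=\Big\|T_{J-1}y_J-\sum_{s=1}^{J-1}(T_s-T_{s-1})y_s\Big\|\le6RT_{J-1}\le12R\ell.
$$

The terms $T_s(\tilde y_s-y_{s+1})$ contribute at most $8R\ell\ln(\mu_e/\mu_e^0)$. Altogether,

$$
K\|\hat x_i-\hat x_j\|\le R\ell\big(15+8\ln(\mu_e/\mu_e^0)\big)\le8R\ell\ln(8n^2W).
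$$

The last step uses $\mu_e\le n\rho_0W$, $\mu_e^0\ge\rho_0/n$ and $15\le8\ln8$. Summing along a shortest path proves (8). ∎

### B. Proof of Lemma 2

*Step 1: the agents.* For a live link put $F_{ij}^k=\lambda_{ij}+2\rho_e(x_i^{k+1}-z_e)$. The optimality condition of (3) is

$$
-\nabla f_i(x_i^k)-L_i(x_i^{k+1}-x_i^k)-\sum_{j\in\mathcal N_i^k}F_{ij}^k\in\partial h_i(x_i^{k+1}).
$$

Convexity and smoothness of $f_i$ give

$$
f_i(x_i^{k+1})-f_i(u_i)\le\langle\nabla f_i(x_i^k),x_i^{k+1}-u_i\rangle+\frac{L_i}2\|x_i^{k+1}-x_i^k\|^2.
$$

Adding the subgradient inequality for $h_i$, we obtain

$$
\phi_i(x_i^{k+1})-\phi_i(u_i)\le\frac{L_i}2\big(\|x_i^k-u_i\|^2-\|x_i^{k+1}-u_i\|^2\big)-\sum_{j\in\mathcal N_i^k}\langle F_{ij}^k,x_i^{k+1}-u_i\rangle. \tag{16}
$$

*Step 2: one window.* Fix $e=\{i,j\}$, drop its subscript, and write $\lambda=\lambda_{ij}$. Put

$$
u_-=u_i-u_j,\quad u_+=\frac{u_i+u_j}2,\quad x_-^k=x_i^{k+1}-x_j^{k+1},\quad x_+^k=\frac{x_i^{k+1}+x_j^{k+1}}2-z.
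$$

Expanding the inner products shows that

$$
\langle F_{ij}^k,x_i^{k+1}-u_i\rangle+\langle F_{ji}^k,x_j^{k+1}-u_j\rangle=P_e^k-\langle\lambda,u_-\rangle, \tag{17}
$$

where

$$
P_e^k=\langle\lambda-\rho u_-,x_-^k\rangle+\rho\|x_-^k\|^2+4\rho\langle z-u_+,x_+^k\rangle+4\rho\|x_+^k\|^2.
$$

Let $\Sigma_\pm$ be the sum of $x_\pm^k$ over the live rounds of the window. Update (4) adds $\rho\Sigma_-/T$ to $\lambda$ and $\Sigma_+/T$ to $z$. It therefore changes $\Phi_e$ by

$$
\langle\lambda-\rho u_-,\Sigma_-\rangle+\frac\rho{2T}\|\Sigma_-\|^2+4\rho\langle z-u_+,\Sigma_+\rangle+\frac{2\rho}T\|\Sigma_+\|^2.
$$

There are at most $T$ live rounds, so $\|\Sigma_\pm\|^2\le T\sum_k\|x_\pm^k\|^2$. The change is thus at most $\sum_kP_e^k$, summed over those rounds.

*Step 3: the penalty and the timeout.* By the parallelogram law,

$$
\frac{\Phi_e}T=\frac{\|\lambda\|^2}{2\rho}-\langle\lambda,u_-\rangle+\rho\big(\|u_i-z\|^2+\|u_j-z\|^2+R^2\big). \tag{18}
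$$

The last bracket is at most $3R^2$. For $\rho\le\|\lambda\|/(3R)$, the derivative of (18) in $\rho$ is at most $-\frac92R^2+3R^2<0$. Hence (5) does not increase $\Phi_e$. The right side of (18) is homogeneous of degree one in $(\lambda,\rho)$, so (6) leaves $\Phi_e$ unchanged.

*Step 4: summation.* At the first contact, $\Phi_e\le3R^2\mu_e^0$ by (18). After the fictitious contact, $\Phi_e\ge R^2\mu_e$ by (9). Steps 2 and 3 give

$$
\sum_e\sum_{k\text{ live}}P_e^k\ge R^2\sum_e(\mu_e-3\mu_e^0)=n\rho_0R^2(W-3).
$$

The terms $\langle\lambda,u_-\rangle$ in (17) add up to $K\sum_i\langle q_i,u_i\rangle$. The first terms on the right of (16) telescope to at most $n\bar LR^2/2$. Sum (16) over $i$ and $k$, divide by $nK$, and apply Jensen's inequality to obtain (10). ∎

### C. Proof of Lemma 3

Translate so that $c^\star=0$, and let $\phi_i$ denote the local objectives of the stage. By (7), each domain contains $\mathbb B(0,r)$ and lies in $\mathbb B(0,3r)$. Thus Assumption 2 holds with $R=6r$.

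The optimality condition for $c^\star$ provides $p_i\in\partial g_i(0)$ such that the vectors $s_i=p_i-b_i$ sum to zero. By (7), $\frac1n\sum_i\|s_i\|\le r+2\gamma$. Put $\omega=\max_{i,j}\|\hat x_i-\hat x_j\|$. Strong convexity and the identity $\sum_i\langle s_i,\hat x_i\rangle=\sum_i\langle s_i,\hat x_i-\hat x_1\rangle$ give

$$
\frac1n\sum_i[\phi_i(\hat x_i)-\phi_i(0)]\ge\frac1{2n}\sum_i\|\hat x_i\|^2-(r+2\gamma)\omega.
$$

For $\|u_i\|\le r$ we also have

$$
\phi_i(u_i)-\phi_i(0)\le-\langle b_i,u_i\rangle+\tfrac12\|u_i\|^2+\gamma_i\|u_i\|.
$$

The right side of (10) equals $(18/K+0.0108)r^2\le0.011r^2$. With $b_i'=b_i-q_i$, Lemma 2 therefore gives

$$
\frac1n\sum_i\Big[\tfrac12\|\hat x_i\|^2+\langle b_i',u_i\rangle-\tfrac12\|u_i\|^2-\gamma_i\|u_i\|\Big]+0.0036\,r^2W\le0.011r^2+(r+2\gamma)\omega. \tag{19}
$$

Since $n\ge2$ and $W\ge1$, we have $\ln(8n^2W)\le5W\ln n$. Lemma 1 and $K\ge\tau(1+\gamma/r)$ imply

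$$
(r+2\gamma)\omega\le\frac{480\,r^2WD\ln n}\tau\le0.0016\,r^2W.
$$

First take $u_i=0$ in (19). This gives $W\le5.5$. It follows that $\omega\le0.01r$ and that the right side of (19) is at most $0.02r^2$. Some agent then has $\|\hat x_i\|\le0.2r$, so every agent has $\|\hat x_i\|\le0.21r\le r/2$.

Next take $u_i$ of norm $r/2$ with $\langle b_i',u_i\rangle=\frac r2\|b_i'\|$. Then (19) gives

$$
\frac r2\Big(\frac1n\sum_i\|b_i'\|-\gamma\Big)\le\frac{r^2}8+0.02r^2\le\frac{r^2}4.
$$

Both conditions in (7) now hold with $r/2$ in place of $r$. ∎

### D. Proof of Theorem 1

Take $u_i=x^\star$ in (10). Since $\sum_iq_i=0$, this proves the upper bound in (12).

Let $\omega=\max_{i,j}\|\hat x_i-\hat x_j\|$. Combining (10) with Assumption 3 and Lemma 1 yields

$$
W\le3+\frac{\bar L}{2\rho_0}+\frac{\zeta K\omega}{\rho_0R^2}\le A\ln(8n^2W)\le A\sqrt{8n^2W}.
$$

Hence $8n^2W\le(8n^2A)^2$, and (8) gives (11). The lower bound in (12) follows from (11) and Assumption 3.

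In the Lipschitz case, all $x_1,\dots,x_n\in X$ satisfy

$$
\phi^\star\le\phi(x_i)\le\frac1n\sum_j\phi_j(x_j)+G\max_j\|x_i-x_j\|.
$$

This verifies Assumption 3 with $\zeta=G$. Applied to the points $\hat x_j$, it also gives (13). ∎

### E. Proof of Theorem 2

The function $\bar g$ is $\gamma$-Lipschitz, so $\|c^\star-\bar b\|\le\gamma$. The initial pair is therefore $r$-accurate, and Lemma 3 applies to each of the $\lceil\log_2(r/\delta)\rceil$ stages. A stage of radius $r'$ takes at most $2\tau(1+\gamma/r')$ rounds. The reciprocals of the radii sum to at most $2/\delta$. ∎

### F. Proof of Theorem 3

*Step 1: a reference sequence.* The initial pair is $\gamma$-accurate. Line 1 of Algorithm 2 maintains $\bar b=\bar y^t$, and it moves $c^\star$ and each $b_i$ by at most $\nu_t$. Line 2 finds the exact maximum because $\tau\ge D$. The pair is thus $r$-accurate after line 2, and Lemma 3 preserves this in line 3.

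Define $\theta^{t+1}=\mathrm{prox}_h^\alpha(\bar y^t)$. Proximal maps are nonexpansive, so in both cases of Assumption 5,

$$
\|\theta_i^t-\theta^t\|\le\delta\qquad\text{for all }i,t. \tag{20}
$$

Put $u^t=(\theta^{t+1}-\theta^t)/\alpha$ and $E_i^t=v_i^t-\nabla f_i(\theta_i^t)$. By induction, these have finite second moments. Define

$$
U=\frac1N\sum_{t<N}\mathbb E\|u^t\|^2,\qquad Z=\frac1N\sum_{t<N}\mathbb E\|\bar E^t\|^2.
$$

*Step 2: descent.* By (20) and the $L$-smoothness of each $f_i$, we can write $\bar y^t=\theta^t-\alpha(\nabla f(\theta^t)+\beta^t)$, where

$$
\|\beta^t\|\le\|\bar E^t\|+(L+1/\alpha)\delta\le\|\bar E^t\|+2\sqrt\epsilon.
$$

Since $-(\nabla f(\theta^t)+\beta^t+u^t)\in\partial h(\theta^{t+1})$,

$$
\phi(\theta^{t+1})-\phi(\theta^t)\le-\alpha\|u^t\|^2-\alpha\langle\beta^t,u^t\rangle+\frac{L\alpha^2}2\|u^t\|^2\le-\frac\alpha2\|u^t\|^2+\alpha\|\beta^t\|^2.
$$

Summing over $t$ and using $2\Delta/(\alpha N)\le16\epsilon$ gives

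$$
U\le32\epsilon+4Z. \tag{21}
$$

*Step 3: the estimator.* As in [24], we have $E_i^{t+1}=(1-a)E_i^t+Y_i^{t+1}$, where

$$
Y_i^{t+1}=a\,(\hat\nabla f_i-\nabla f_i)(\theta_i^{t+1})+(1-a)\big[(\hat\nabla f_i-\nabla f_i)(\theta_i^{t+1})-(\hat\nabla f_i-\nabla f_i)(\theta_i^t)\big].
$$

The samples are drawn after $\theta_i^{t+1}$ is fixed. Given the past, the $Y_i^{t+1}$ are therefore centered and independent across agents. By (20), $\|\theta_i^{t+1}-\theta_i^t\|\le\alpha(\|u^t\|+2\sqrt\epsilon)$. Also $a^2\sigma^2\le\epsilon$. Hence

$$
\mathbb E\|Y_i^{t+1}\|^2\le\frac2m\big(a^2\sigma^2+L^2\,\mathbb E\|\theta_i^{t+1}-\theta_i^t\|^2\big)\le\frac1m\Big(3\epsilon+\frac{\mathbb E\|u^t\|^2}{16}\Big). \tag{22}
$$

Averaging over agents and using $a=1/(nm)$, we obtain

$$
\mathbb E\|\bar E^{t+1}\|^2\le(1-a)\,\mathbb E\|\bar E^t\|^2+a\Big(3\epsilon+\frac{\mathbb E\|u^t\|^2}{16}\Big).
$$

Since $\mathbb E\|\bar E^0\|^2\le\epsilon$, unrolling gives $Z\le4\epsilon+U/16$. Together with (21), this yields $U\le64\epsilon$ and $Z\le8\epsilon$.

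*Step 4: stationarity.* Nonexpansiveness gives $\|\mathcal P(\theta^t)\|\le\|u^t\|+\|\beta^t\|$, and $\mathcal P$ is $(3/\alpha)$-Lipschitz. By (20),

$$
\max_i\|\mathcal P(\theta_i^t)\|\le\|u^t\|+\|\bar E^t\|+5\sqrt\epsilon.
$$

The average of $\mathbb E\,\mathcal S(\boldsymbol\theta^t)$ is thus at most $3(U+Z+25\epsilon)+4L^2\delta^2\le300\epsilon$.

*Step 5: cost.* Each agent draws $m_0+mN$ samples, which gives (15).

Line 3 starts with $r\le\delta+\gamma+2\nu_t$. Counting as in Appendix E, iteration $t$ takes

$$
\mathcal O\big(\tau\,[\,1+\ln(1+\nu_t/\delta)+\gamma/\delta\,]\big)
$$

rounds, where $\gamma/\delta=G/\sqrt\epsilon$. From the definition of $y_i^t$,

$$
\frac{\nu_{t+1}}\alpha\le\frac98\big(\|u^t\|+2\sqrt\epsilon\big)+\max_i\|E_i^{t+1}-E_i^t\|.
$$

The variables $E_i^0$ and $Y_i^s$, over all $i$ and $s$, are pairwise orthogonal in $L^2$. Hence $\sum_i\mathbb E\|E_i^t\|^2=n^2\,\mathbb E\|\bar E^t\|^2$, and

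$$
\mathbb E\max_i\|E_i^{t+1}-E_i^t\|^2\le a^2n^2\,\mathbb E\|\bar E^t\|^2+\sum_i\mathbb E\|Y_i^{t+1}\|^2.
$$

By (22) and $an\le1$, the average of the right side over $t<N$ is at most $8\epsilon+7\epsilon n/m$. Jensen's inequality gives

$$
\sum_{t=1}^{N-1}\mathbb E\ln(1+\nu_t/\delta)=\mathcal O\big(N\ln(2+n/m)\big).
$$

Finally, $\mathbb E\,\nu_0^2/\delta^2\le H/\epsilon+n^2$. These bounds prove (14). ∎

### G. Proof of Theorem 4

We split a chain function between two distant agents, as in [5], [27], and choose a schedule that delays every trip between them.

*The schedule.* Choose agents $o_0,o_1$ at distance $D$. Divide time into blocks of $D$ rounds, and give block $s=0,1,\dots$ the source $o=o_{s\bmod2}$. Within a block, number the rounds $0,\dots,D-1$ and write $t_i=\mathrm{dist}(o,i)$. A link $e=\{i,j\}$ with finite $\ell_e$ is available in round $D-1$ and in the rounds

$$
k\equiv\min\{t_i,t_j\}-1\pmod{\ell_e}.
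$$

Other links are never available. Any $\ell_e$ consecutive rounds either lie within a block or contain the last round of one. The gap bounds therefore hold.

A message sent in round $k$ arrives at time $k+1$. We claim that a chain of messages leaving $o$ during the block reaches any agent $j$ no earlier than time $t_j$. By induction, suppose that $i$ forwards it to $j$ in a round $k\ge t_i$. The claim is clear if $t_j\le t_i$ or $k\ge D-1$. Otherwise $k\equiv t_i-1\pmod{\ell_e}$, so $k+1\ge t_i+\ell_e\ge t_j$. In particular, the other source is not reached before the block ends.

*The instance.* Let $p=\lfloor K/D\rfloor+2$ and $X=\mathbb B(0,R/2)\subset\mathbb R^p$. Denote the coordinates by $x^{(1)},\dots,x^{(p)}$, and let $x^{(0)}$ be the constant $R/(2\sqrt p)$. For $l\in\{0,1\}$, put

$$
\psi_l(x)=\Big(\sum_{0\le s<p,\ s\equiv l\ (\mathrm{mod}\ 2)}\big(x^{(s+1)}-x^{(s)}\big)^2\Big)^{1/2}.
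$$

Each $\psi_l$ is convex and $\sqrt2$-Lipschitz. Give agent $o_l$ the regularizer $\frac{nG}3\psi_l+\iota_X$, and give every other agent $\iota_X$. The mean Lipschitz constant is at most $G$. The vector with all coordinates equal to $x^{(0)}$ lies in $X$, so $\phi^\star=0$.

*Progress.* Define the *level* of a vector as the index of its last nonzero coordinate, with level $0$ for the zero vector. The term indexed by $s$ belongs only to the source of block $s$. For any other agent, zeroing the coordinates beyond $s$ does not increase the regularizer. Its proximal map therefore sends vectors of level at most $s$ to vectors of level at most $s$.

We show by induction that no level above $s$ occurs before time $sD$. The case $s=0$ is trivial. The first vector of level above $s+1$ must be created by the source of block $s+1$, which must already hold a vector of level above $s$. It can obtain one only through a chain of messages of level above $s$ that starts at the source of block $s$. By the induction hypothesis, this chain starts no earlier than time $sD$. By the property of the schedule, it arrives no earlier than time $(s+1)D$.

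Since $(p-1)D>K$, every output has $x^{(p)}=0$. The Cauchy–Schwarz inequality gives

$$
\psi_0(x)+\psi_1(x)\ge\frac{x^{(0)}}{\sqrt p}=\frac R{2p}.
$$

As $p\le3K/D$, we conclude that $\phi(x)\ge GR/(6p)\ge GRD/(18K)$. ∎

### H. Proof of Theorem 5

We combine graph coverings [28] with the following result of Nisan and Szegedy [29]. A real polynomial that approximates the OR of $J$ bits within $1/3$ at every Boolean point has degree at least $\sqrt{J/6}$.

Take the complete graph on $\{0,\dots,n/2-1\}$ and fix its local link numbers. Assign signs $s_{uv}\in\{\pm1\}$ to its edges, with $s_{0v}=1$ for all $v$. This leaves $J=\binom{n/2-1}2$ free signs. Let $\mathcal G_s$ have vertices $(u,\varsigma)$ with $\varsigma\in\{\pm1\}$. Join $(u,\varsigma)$ to $(v,\varsigma s_{uv})$, and inherit the link numbers. The graph $\mathcal G_s$ is regular with $n$ vertices, and the view of $(u,\varsigma)$ depends only on $u$.

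*If some sign is negative, $\mathcal G_s$ has diameter three.* Define the sign of a walk as the product of its edge signs. Some triangle through $0$ is negative. A vertex $u$ outside that triangle forms three triangles with its edges, and their signs have product $-1$. Hence every vertex $u$ lies on a negative triangle $uu'u''$.

For every $v$, there are then walks from $u$ to $v$ of both signs and of length at most three:

- For $v=u$, use the empty walk and the triangle.
- For $v\in\{u',u''\}$, use the two ways around the triangle.
- Otherwise, use $uu''v$ and $uu'u''v$.

The diameter is thus at most three. It equals three because the two copies of a vertex are not adjacent and have no common neighbor.

*The output is a polynomial of low degree.* All these graphs have the same size and diameter. The coefficients used by $(u,\varsigma)$ therefore depend on neither $\varsigma$ nor $s$. Take the data $b_{(u,\varsigma)}=\varsigma$. By induction, $w^k_{(u,\varsigma)}=\varsigma w_u^k$, where

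$$
w_u^0=p_u,\qquad w_u^{k+1}=M_u^kw_u^k+\sum_{v\ne u}s_{uv}M_{uv}^kw_v^k. \tag{23}
$$

The output of $(0,1)$ is thus a polynomial $Q(s)$ of degree at most $K$. The data have mean zero, so $|Q(s)|\le1/3$ whenever some sign is negative.

Recursion (23) with all signs positive also describes the scheme on any connected $\mathcal G_s$ with data identically $1$. Hence $|Q(\mathbf 1)-1|\le1/3$. So $1-Q$ approximates the OR of the bits $(1-s_{uv})/2$, and

$$
K\ge\sqrt{J/6}\ge\frac{n/2-2}{\sqrt{12}}\ge\frac{n-4}7.\qquad∎
$$

## References

[1] Y. Zhang, Y. Xiong, J. Xu, K. You, and Y. Shi, "Heterogeneous stochastic momentum ADMM for distributed nonconvex composite optimization," arXiv:2603.07682, 2026.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] W. Shi, Q. Ling, K. Yuan, G. Wu, and W. Yin, "On the linear convergence of the ADMM in decentralized consensus optimization," *IEEE Trans. Signal Process.*, 2014.

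[4] Q. Ling, W. Shi, G. Wu, and A. Ribeiro, "DLM: Decentralized linearized alternating direction method of multipliers," *IEEE Trans. Signal Process.*, 2015.

[5] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal convergence rates for convex distributed optimization in networks," *J. Mach. Learn. Res.*, 2019.

[6] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

[7] R. Xin, S. Das, U. A. Khan, and S. Kar, "A stochastic proximal gradient framework for decentralized non-convex composite optimization: Topology-independent sample complexity and communication efficiency," arXiv:2110.01594, 2021.

[8] G. Mancino-Ball, S. Miao, Y. Xu, and J. Chen, "Proximal stochastic recursive momentum methods for nonconvex composite decentralized optimization," *AAAI*, 2023.

[9] D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, "Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks," *NeurIPS*, 2021.

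[10] D. Metelev, A. Rogozin, D. Kovalev, and A. Gasnikov, "Is consensus acceleration possible in decentralized optimization over slowly time-varying networks?" *ICML*, 2023.

[11] M. Even, H. Hendrikx, and L. Massoulié, "Asynchronous speedup in decentralized optimization," arXiv:2106.03585.

[12] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," *NeurIPS*, 2024.

[13] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," arXiv:2111.05816, 2021.

[14] J. M. Hendrickx, "Views in a graph: To which depth must equality be checked?" *IEEE Trans. Parallel Distrib. Syst.*, 2014.

[15] I. Jahja and H. Yu, "Sublinear algorithms in T-interval dynamic networks," *SPAA*, 2020.

[16] B. He, H. Yang, and S. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *J. Optim. Theory Appl.*, 2000.

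[17] C. Song, S. Yoon, and V. Pavlovic, "Fast ADMM algorithm for distributed optimization with adaptive penalty," *AAAI*, 2016.

[18] X. Chen, I. Kuruzov, and G. Scutari, "A line-search-free method for adaptive decentralized optimization," arXiv:2605.00711, 2026.

[19] "Accelerating convergence of ADMM for quadratic programming through per-constraint penalty adaptation," arXiv:2612.18827, 2026.

[20] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[21] A. Jambulapati and K. Tian, "Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations," arXiv:2303.15627, 2023.

[22] M. Ivgi, O. Hinder, and Y. Carmon, "DoG is SGD's best friend: A parameter-free dynamic step size schedule," *ICML*, 2023.

[23] J. Zhang and P. Jaillet, "Multi-timescale gradient sliding for distributed optimization," arXiv preprint, 2025.

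[24] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[25] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[26] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," *ICML*, 2021.

[27] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[28] D. Angluin, "Local and global properties in networks of processors," *STOC*, 1980.

[29] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, 1994.
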